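# ATTAINABLE LIMITING SPECTRA OF KERNEL MATRICES IN REAL AND COMPLEX VALUED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The laws that can occur as the limiting spectrum of an inner product kernel matrix are studied for $n$ uniform observations on the real or complex unit sphere in dimension $p$. The limit is first identified for arbitrary dimension-dependent kernels of bounded mean square, with no relation imposed between $n\to\infty$ and $p\to\infty$. It is the free convolution of a freely infinitely divisible law with the spectral law of a sparse random matrix. For real observations, every compactly supported limit obeys a cubic equation whenever $\log n=o(p)$. For complex observations, every centered freely infinitely divisible law of finite variance occurs once $\log n\gg\log^2p$, and this order is optimal. Real observations have the same property if and only if $\log n\gg p$.

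**Index Terms**— Kernel matrices, complex observations, free infinite divisibility, disk polynomials.

## 1. INTRODUCTION

A kernel method applies a non-linear function to the inner products between observations, and its behavior depends on the spectrum of the resulting matrix. Since the function is chosen by the user, it is natural to ask how much of that spectrum can be chosen as well.

The available results suggest that very little can. For $n$ proportional to $p$, smooth kernels were linearized in [1]. Under a scaling that involves the whole kernel function, Cheng and Singer [2] found that the limiting Stieltjes transform solves a cubic equation. Their result was extended to other input distributions in [3], and the law was recognized in [4] as the free convolution of a Marchenko–Pastur law and a semicircle law. Lu and Yau [5] obtained the same cubic for $n\asymp p^\ell$ with $\ell$ fixed (see also [6]), and universality in all polynomial regimes was proved in [7].

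Results for kernels whose degree grows with $p$ concern particular models. These include sparse geometric graphs [8] and tensor powers of degree $O(\sqrt p)$ [9, 10]. In [10], fluctuations of the sample norms produce a free compound Poisson law. Matrix models for all freely infinitely divisible laws are known [11, 12], but they are not kernel matrices.

Mestre, Pereira and Gregoratti [13] showed that, for $n\asymp p$, complex observations replace the cubic equation by a quartic one. This raises the question considered here: *if the kernel and the sample size may be chosen freely, which laws can each field produce?* It will be shown that the additional root is the beginning of a much larger difference. At $n\approx e^{\sqrt p}$, for instance, real unit vectors still allow only one Marchenko–Pastur component, whereas complex ones allow an arbitrary continuum of them. The proof requires a limit theorem with no restriction on the sample size or on the degree of the kernel, which is new over both fields.

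## 2. PROBLEM STATEMENT AND DEFINITIONS

A *regime* is a sequence of pairs $(p,n)$ with $p\to\infty$ and $n$ strictly increasing. All limits are taken along a regime, and we assume $p\ge4$. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\mathbf x_1,\dots,\mathbf x_n$ be independent uniform unit vectors in $\mathbb F^p$, and write $\zeta=\mathbf x_1^H\mathbf x_2$. We consider the matrix $\mathbf K$ with entries

$$K_{ij}=\frac1{\sqrt n}\,k(\mathbf x_i^H\mathbf x_j)\,\delta_{i\ne j}.\tag{1}$$

The kernel $k$ may depend on $(p,n)$, so it absorbs the customary factor $\sqrt p$ in its argument. Unnormalized Gaussian observations are treated in Section 3.1.

### 2.1. Orthogonal polynomials

Under the orthogonal or unitary group, $L^2$ of the sphere splits into pairwise inequivalent irreducible spaces $\mathcal H_\alpha$ of dimension $d_\alpha$. The projection onto $\mathcal H_\alpha$ has kernel $d_\alpha R_\alpha(\mathbf x^H\mathbf y)$, where $|R_\alpha|\le R_\alpha(1)=1$. Put $q=p-2$.

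For $\mathbb F=\mathbb R$, the index is a degree $\ell\ge0$, the $R_\ell$ are Gegenbauer polynomials, and

$$d_\ell=\frac{2\ell+q}{\ell+q}\binom{\ell+q}{\ell}.\tag{2}$$

For $\mathbb F=\mathbb C$, the index is a bidegree $(a,b)$ and the $R_{a,b}$ are disk polynomials [14]. They have real coefficients in $z,z^*$, and satisfy $R_{b,a}=R_{a,b}^*$ and $R_{a,b}(e^{\mathrm i\theta}z)=e^{\mathrm i(a-b)\theta}R_{a,b}(z)$. In this case

$$d_{a,b}=\frac{a+b+p-1}{p-1}\binom{a+q}{a}\binom{b+q}{b}.\tag{3}$$

In both cases the functions $\sqrt{d_\alpha}R_\alpha$ form an orthonormal basis for the law of $\zeta$. If $k(z^*)=k^*(z)$, the coefficients $c_\alpha$ of $k$ in this basis are real. We attach two measures to the kernel:

$$\rho_n=\sum_\alpha c_\alpha^2\,\delta_{\lambda_\alpha},\quad \lambda_\alpha=c_\alpha\sqrt{\frac n{d_\alpha}},\qquad \eta_n(B)=n\,\mathbb E\big[|K_{12}|^2\,1_{\{|K_{12}|\in B\}}\big].\tag{4}$$

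Both have mass $\mathbb E|k(\zeta)|^2$. The first distributes this mass over the eigenvalues of the associated integral operator, and the second over the sizes of the entries.

### 2.2. Two families of laws

For a finite measure $\rho$ on $\mathbb R$, let $F_\rho$ be the law whose Stieltjes transform $m:\mathbb C^+\to\mathbb C^+$ solves

$$\frac{-1}{m(z)}=z+\int\frac{m(z)}{1+\lambda m(z)}\,d\rho(\lambda).\tag{5}$$

The map $\rho\mapsto F_\rho$ is a weakly continuous bijection onto the centered freely infinitely divisible laws of finite variance [15, 16]. If $\rho$ has compact support, so does $F_\rho$, and its free cumulants are $\kappa_1=0$ and $\kappa_j=\int\lambda^{j-2}d\rho$ for $j\ge2$. An atom of $\rho$ at zero gives a semicircle component, and any other atom gives a Marchenko–Pastur component. Free convolution, denoted $\boxplus$, is weakly continuous [16].

For a finite measure $\eta$ on $(0,\infty)$, let $\mathbf W_\eta$ be the real symmetric matrix with zero diagonal whose upper entries are independent with characteristic function

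$$y\mapsto\exp\Big(\frac1n\int(\cos yu-1)\,u^{-2}d\eta(u)\Big).$$

It has a limiting eigenvalue distribution $\Lambda_\eta$ [17, 18], with $\Lambda_0=\delta_0$. If $\eta$ has compact support in $(0,\infty)$, then

$$\int x^r d\Lambda_\eta=\sum_{\text{tree walks}}\ \prod_e\int u^{m_e-2}\,d\eta(u).\tag{6}$$

The sum runs over closed walks of length $r$, up to relabeling of the vertices, whose undirected edges $e$ form a tree, and $m_e$ counts the traversals of $e$. These moments are at most $(Cr)^r$, so Carleman's condition holds. By the Hoffman–Wielandt inequality, $\Lambda_{\eta'}\to\Lambda_\eta$ when $\eta'\uparrow\eta$.

## 3. MAIN RESULTS

We use the following assumptions.

**(As1)** The observations are independent and uniform on the unit sphere of $\mathbb F^p$.

**(As2)** The kernels are Borel, satisfy $k(z^*)=k^*(z)$, and have $\mathbb E|k(\zeta)|^2=O(1)$.

**(As3)** $\rho_n\to\rho$ weakly on $[-\infty,\infty]$ and $\eta_n\to\eta$ weakly on $[0,\infty]$.

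By compactness, (As2) implies (As3) along a subsequence. The next theorem therefore describes all subsequential limits.

**Theorem 1.** *In any regime, under (As1)–(As3),*

$$\omega:=\rho(\{0\})-\eta((0,\infty])\ \ge\ 0.\tag{7}$$

*Almost surely, the empirical eigenvalue distribution of $\mathbf K$ converges weakly to*

$$F_{\rho_0}\boxplus\Lambda_{\eta_0},\qquad \rho_0=\omega\delta_0+\rho|_{\mathbb R\setminus\{0\}},\quad \eta_0=\eta|_{(0,\infty)}.$$

*If this law has compact support, then $\eta_0=0$.*

*Proof.* See Sections A–D of the supplementary material. □

Inequality (7) is an uncertainty principle: the same part of the variance cannot be carried both by non-vanishing entries and by non-vanishing operator eigenvalues. When $\eta$ is concentrated at zero, which is Lindeberg's condition, the limit solves (5) with $\rho|_{\mathbb R}$. The corresponding sum over all degrees appears as a heuristic in [5, Eq. (2.21)], where its consequence for $n\asymp p^\ell$ is proved.

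Call a law *attainable* in a regime if it is the almost sure limit for some kernels under (As1)–(As2). Call the regime *complete* if every $F_\rho$ is attainable. Define

$$D_n(\epsilon)=\frac1n\sum_{\alpha:\ d_\alpha\le\epsilon n}d_\alpha .$$

**Theorem 2.** *A regime is complete if and only if $D_n(\epsilon)\to\infty$ for every $\epsilon>0$. In that case the attainable laws are exactly the laws $F_\rho\boxplus\Lambda_\eta$, and real valued kernels suffice to attain them.*

**Theorem 3.**

*(a) Let $\mathbb F=\mathbb R$ and $\log n=o(p)$. Every attainable law has the form $F_{\omega\delta_0+v\delta_\lambda}\boxplus\Lambda_\eta$. In particular, every compactly supported one satisfies*

$$\frac{-1}{m}=z+\omega m+\frac{vm}{1+\lambda m}.\tag{8}$$

*(b) For $\mathbb F=\mathbb R$, a regime is complete if and only if $\log n/p\to\infty$.*

*(c) For $\mathbb F=\mathbb C$, every regime with $\log n/\log^2p\to\infty$ is complete.*

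*(d) For $\mathbb F=\mathbb C$ and every $\theta>0$, some regime with $\log n\ge\theta\log^2p$ is not complete.*

*Proof of Theorems 2 and 3.* See Section E. □

The difference between the fields comes from the phase of $\zeta$. It splits the harmonics of degree $\ell$ into $\ell+1$ spaces, whose dimensions spread over a factor of roughly $2^\ell$. Successive degrees differ by a factor of roughly $p$, so many degrees overlap once $\ell\gg\log p$.

### 3.1. Recovering the cubic and quartic equations

**Proposition 1.** *Let $\mathbf g_i$ be independent standard Gaussian vectors in $\mathbb F^p$. If $k$ is a polynomial in $z,z^*$ of degree $o(\sqrt p)$, Theorem 1 remains true when $\mathbf x_i^H\mathbf x_j$ is replaced by $\mathbf g_i^H\mathbf g_j/p$ in (1), with $\rho_n,\eta_n$ unchanged. Moreover, every $F_\rho$ is a limit in the complex Gaussian model whenever $\log^2p\ll\log n\le\sqrt p$.*

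*Proof.* See Section F. □

Let $\mathbb F=\mathbb C$ and $n/p^\ell\to\gamma\in(0,\infty)$, and take a kernel of bounded degree with fixed coefficients $c_{a,b}$. Lindeberg's condition holds, and $d_{a,b}\sim p^{a+b}/(a!b!)$. Theorem 1 gives

$$\frac{-1}{m}=z+m\sum_{a+b>\ell}c_{a,b}^2+\sum_{a+b=\ell}\frac{c_{a,b}^2\,m}{1+c_{a,b}\sqrt{\gamma\,a!\,b!}\;m},$$

which generically has degree $\ell+3$. For $\ell=1$ this is the quartic of [13], whose coefficients are ours divided by $\sqrt\gamma$. For $\mathbb F=\mathbb R$ the last sum has one term, which gives the cubic of [2, 5]. Kernels that are uniformly approximable in mean square by such polynomials follow from (14) below.

## 4. APPLICATION TO SPECIFIC KERNEL FUNCTIONS

### 4.1. A continuum of components

Let $\mathbb F=\mathbb C$, $\ell\to\infty$, $\ell=o(\sqrt p)$ and $n\sim(2p)^\ell/\ell!$. Then $d_{a,b}/n\sim2^{-\ell}\binom\ell a$ uniformly over $a+b=\ell$. The sum $\sum_{a+b=\ell}d_{a,b}R_{a,b}(z)$ equals $Z(\operatorname{Re}z)$, where $Z$ is the reproducing kernel of degree $\ell$ on the real sphere $S^{2p-1}$. Differentiating in the phase of $z$ shows that

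$$k(z)=\frac{\mathrm i}{\sqrt{n\ell}}\,\operatorname{Im}(z)\,Z'(\operatorname{Re}z)$$

has $\lambda_{a,b}=(a-b)/\sqrt\ell$ on this level. By the central limit theorem, $\rho$ is the standard normal law weighted by $\lambda^2$. Then (7) forces $\omega=0$ and $\eta_0=0$, and (5) becomes the transcendental equation

$$-z\,m(z)=\mathbb E\,\frac1{1+g\,m(z)},\qquad g\sim\mathcal N(0,1).$$

If $n$ is divided by $\ell^{1/4}$, the ratios $d_{a,b}/n$ on this level tend uniformly to zero while their sum diverges. Hence some complex regimes of arbitrarily slow superpolynomial growth are already complete.

### 4.2. Monomials

Since $R_{\ell,0}(z)=z^\ell$, the matrix $((\mathbf x_i^H\mathbf x_j)^\ell)_{ij}$ of complex observations has a Marchenko–Pastur limit whenever $n/\binom{p+\ell-1}{\ell}$ converges in $(0,\infty)$. The exponent $\ell$ may grow arbitrarily fast.

### 4.3. Threshold function

Take $k(z)=\sqrt n\,1_{\{\operatorname{Re}z>\tau\}}$ with $n\mathbb P(\operatorname{Re}\zeta>\tau)=\Delta$. Then $\eta=\Delta\delta_1$, and (7) forces $\rho_0=0$. The limit is $\Lambda_{\Delta\delta_1}$, the spectral law of the Erdős–Rényi graph of mean degree $\Delta$. This was proved in [8] for $p/\log n\to\infty$, and here only $p\to\infty$ is needed.

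## 5. CONCLUSIONS

The limiting spectrum of a spherical kernel matrix has been determined for all kernels of bounded mean square and all sample sizes. The compactly supported limits of real observations remain cubic at every subexponential sample size. Complex observations produce all centered freely infinitely divisible laws of finite variance from $n=p^{\omega(\log p)}$ onward. The restrictions in Theorem 3 concern normalized observations. For unnormalized Gaussian data only Proposition 1 is claimed, since norm fluctuations can matter at degrees of order $\sqrt p$.

## SUPPLEMENTARY MATERIAL

Let $\nu$ be $n$ times the uniform probability on the sphere. For a Borel function $f$ on the range of $\zeta$, put $\|f\|_r^r=n\mathbb E|f(\zeta)|^r$ and $\|f\|_\infty=\sup|f|$. The operator

$$T_f\phi(\mathbf x)=\int f(\mathbf x^H\mathbf y)\phi(\mathbf y)\,d\nu(\mathbf y)$$

acts on $\mathcal H_\alpha$ as a scalar $\lambda_\alpha(f)$, and

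$$f=\sum_\alpha\frac{d_\alpha}n\lambda_\alpha(f)R_\alpha,\qquad \|f\|_2^2=\sum_\alpha\frac{d_\alpha}n|\lambda_\alpha(f)|^2.$$

Let $\mathbf K[f]$ have entries $f(\mathbf x_i^H\mathbf x_j)\delta_{i\ne j}$. We call $f$ Hermitian if $f(z^*)=f^*(z)$, and then write $\rho[f],\eta[f]$ for the measures (4) of $k=\sqrt nf$. A sequence of functions $f$ is called

- *tame* if $\|f\|_\infty+\|f\|_2+\|T_f\|=O(1)$;
- *flat* if $\|f\|_\infty=O(1)$ and $n\mathbb P(|f(\zeta)|>\delta)\to0$ for every $\delta>0$;
- *sparse* if $\|f\|_\infty=O(1)$ and $n\mathbb P(f(\zeta)\ne0)=O(1)$.

Sparse sequences are tame, since $\|T_f\|\le\|f\|_1$. Splitting a function at height $\delta$ shows that

$$g\text{ flat and }n\mathbb P(\zeta\in E)=O(1)\quad\Longrightarrow\quad\|g1_E\|_2\to0.\tag{9}$$

### A. Compositions of kernels are flat

The next lemma is the only step in the proof of Theorem 1 that uses $p\to\infty$. It rests on the smoothness of positive definite functions on spheres, a known phenomenon [19, 20].

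**Lemma 1.** *If $g=\sum_\alpha\beta_\alpha R_\alpha$ with $\sum|\beta_\alpha|=O(1)$ and $\|g\|_2=O(1)$, then $g$ is flat.*

*Proof.* Restrict the positive definite kernel $R_\alpha(\mathbf x^H\mathbf y)$ to $S^3\subset\mathbb R^4\subset\mathbb F^p$. By Schoenberg's theorem [19], $R_\alpha$ is on $[-1,1]$ a convex combination of the polynomials

$$U_j(\cos\theta)=\frac{\sin(j+1)\theta}{(j+1)\sin\theta}.$$

At $y=\cos\theta$ we have $(1-y^2)U_j'(y)=yU_j(y)-\cos(j+1)\theta$. Hence $|(1-y^2)R_\alpha'(y)|\le2$. Fix a constant $B>\sum|\beta_\alpha|$. For each unit scalar $\sigma$, the map $u\mapsto g(\sigma\tanh u)$ is then $2B$-Lipschitz.

Write $\zeta=\sigma\tanh u$ with $u\ge0$. The phase $\sigma$ is independent of $u$. The density $w$ of $u$ is proportional to $(\cosh u)^{1-p}$ in the real case and to $\tanh u\,(\cosh u)^{2-2p}$ in the complex case.

Fix $\delta>0$ and put $h=\delta/(16B)$. On $\{u\le2h\}$, the function $g$ is within $\delta/4$ of $g(0)$. This set has probability tending to one, while $\mathbb E|g|^2=O(1/n)$. Thus $|g(0)|\le\delta/4+o(1)$, and eventually $|g|\le\delta$ on the whole set.

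For $u>2h$, we have $\cosh u\ge\cosh(u-h)\cosh h$ and $\tanh u\le2\tanh(u-h)$, so

$$w(u)\le2(\cosh h)^{1-p}\,w(u-h).$$

The shift $u\mapsto u-h$ maps $\{|g|>\delta\}$ into $\{|g|>\delta/2\}$. By Chebyshev's inequality,

$$n\mathbb P(|g|>\delta)\le 8\delta^{-2}(\cosh h)^{1-p}\|g\|_2^2\to0.\qquad\square$$

**Corollary 1.** *Let $f_1,f_2$ be tame, and let $H$ commute with the group and satisfy $\|H\|=O(1)$. Then $T_{f_1}HT_{f_2}=T_g$ with $g$ tame and flat.*

*Proof.* The operator $H$ is a scalar $h_\alpha$ on $\mathcal H_\alpha$. By Parseval's identity, the kernel of the composition equals

$$g=\sum_\alpha\frac{d_\alpha}n\lambda_\alpha(f_1)h_\alpha\lambda_\alpha(f_2)R_\alpha$$

at every pair of points, including the diagonal. The coefficients have absolute sum at most $\|f_1\|_2\|H\|\|f_2\|_2$, and $\|g\|_2\le\|T_{f_1}\|\|H\|\|f_2\|_2$. Lemma 1 applies, and $\|T_g\|=O(1)$. □

### B. Graph integrals

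Moments will be expanded in graph integrals, as is standard for Euclidean random matrices [21]. Let $G$ be a fixed connected directed multigraph, with loops allowed, carrying a bounded function $f_e$ on each edge $e=(e^-,e^+)$. Put

$$\Phi=\prod_ef_e(\mathbf y_{e^-}^H\mathbf y_{e^+}),\qquad I(G)=\frac1n\int\Phi\prod_wd\nu(\mathbf y_w).$$

By invariance, $I(G)$ is also the integral of $\Phi$ with any one vertex held fixed. It is therefore multiplicative when graphs are glued at a vertex. For vertices $u,v$, define an operator on $L^2(\nu)$ by

$$\langle\phi,H_G^{uv}\psi\rangle=\int\phi^*(\mathbf y_u)\psi(\mathbf y_v)\,\Phi\prod_wd\nu(\mathbf y_w).$$

It commutes with the group, and $H_G^{uu}$ is $I(G)$ times the identity.

Suppose that $G$ has edge-disjoint spanning trees $\mathcal T_1,\mathcal T_2$, ignoring directions. Apply Cauchy–Schwarz, grouping $\phi$ with $\mathcal T_1$ and $\psi$ with $\mathcal T_2$, and integrate out the leaves successively. This gives

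$$\|H_G^{uv}\|\le\prod_{e\in\mathcal T_1\cup\mathcal T_2}\|f_e\|_2\prod_{e\notin\mathcal T_1\cup\mathcal T_2}\|f_e\|_\infty.\tag{10}$$

By the theorem of Tutte and Nash-Williams [22], such trees exist if every partition of the vertices into $j$ parts has at least $2(j-1)$ crossing edges. If every cut of $G$ has at least four edges, a partition into $j\ge2$ parts has at least $2j$ crossing edges. The trees can then be chosen to avoid any prescribed edge. By exchanging one edge, they can instead be chosen to contain any prescribed non-loop edge.

**Lemma 2.** *If $G$ has a directed Euler trail from $u$ to $v$ and all $f_e$ are tame, then $\|H_G^{uv}\|=O(1)$.*

*Proof.* We use induction on the number of vertices. Add an auxiliary edge from $v$ to $u$. Every cut of the enlarged graph has equally many edges in each direction. If all cuts have at least four edges, which includes the case of one vertex, apply (10) with trees avoiding the auxiliary edge.

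Otherwise there is a cut with two edges. If one is auxiliary, call the other $e$. Then $H_G^{uv}=H_1T_{f_e}H_2$, where $H_1,H_2$ belong to smaller graphs with Euler trails, and induction applies.

If neither is auxiliary, the side containing neither $u$ nor $v$ is entered once and left once by the trail. Its operator is bounded by induction. By Corollary 1, integrating out its vertices replaces that side and the two cut edges by one tame edge. Induction applies to the resulting graph. □

We will reuse the last operation in the following form.

(R) *If all edges are tame and an Euler circuit enters and leaves a vertex set exactly once, integrating out that set produces a single tame and flat edge.*

Below, two opposite edges count as a simple cycle.

**Lemma 3.** *Let $G$ be loopless and Eulerian, without a cut vertex, and not a simple cycle. If all its edges are tame and one is flat, then $I(G)\to0$.*

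*Proof.* First consider any graph with tame edges whose cuts all have at least four edges, and which has a flat non-loop edge $e$. Split $f_e$ according to whether $|f_e|\le\delta$. The small part contributes $O(\delta)$, by (10) with trees avoiding $e$. The large part tends to zero in $\|\cdot\|_2$, so it contributes $o(1)$, by (10) with trees containing $e$. Hence the integral tends to zero.

In the remaining case, choose an inclusion-minimal vertex set $V$ with exactly two boundary edges, and use induction on the number of vertices.

If $V$ is a single vertex, its two neighbors are distinct, since otherwise $G$ would have a cut vertex or be a cycle of length two. Applying (R) to $V$ gives a smaller graph that satisfies the hypotheses.

If $|V|\ge2$, the two boundary edges meet $V$ at distinct vertices, since a common endpoint would be a cut vertex. Apply (R) to the complement of $V$. This gives a graph on $V$ with a flat non-loop edge. For each of its cuts, at least one side has the same number of boundary edges as it had in $G$. By minimality this number is at least four, so the first case applies. □

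### C. Flat and sparse parts are asymptotically free

**Lemma 4.** *Let $t,s$ be Hermitian, with $t$ tame and flat and $s$ sparse. Suppose that $\rho[t]\to\rho$ and $\eta[s]\to\eta$, where $\eta$ has compact support in $(0,\infty)$. Then the expected eigenvalue distribution of $\mathbf K[t+s]$ converges to $F_\rho\boxplus\Lambda_\eta$.*

*Proof.* Consider a word $f_1\cdots f_r$ in the letters $t,s$. Let $\varphi(f_1\cdots f_r)$ be the sum of $I(G)$ over loopless closed walks of length $r$, up to relabeling, with $f_i$ on the $i$-th step. Put $\varphi(\emptyset)=1$. Each $I(G)$ is bounded by Lemma 2, and a walk with $j$ vertices has $n^j(1+o(1))$ labelings. Therefore

$$\tfrac1n\mathbb E\operatorname{tr}\mathbf K[f_1]\cdots\mathbf K[f_r]=\varphi(f_1\cdots f_r)+o(1).$$

A simple cycle containing a sparse edge has vanishing integral if it has length at least three or its other edge is flat. Indeed, the rest of the cycle has a flat kernel, by Corollary 1 or by assumption, and (9) applies.

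*Words in $s$ alone.* Suppose that the underlying simple graph of the walk contains a cycle. Keep a connected spanning subgraph with exactly one cycle, put $|s|$ on its edges, and bound all other factors by $\|s\|_\infty$. Since $|s|$ is symmetric, directions do not matter. Each leaf integrates to $\|s\|_1=O(1)$, and the remaining cycle contributes $o(1)$. A tree walk contributes $\prod_e\|s\|_{m_e}^{m_e}$. Hence $\varphi(s^r)$ converges to (6).

*Words with $f_1=t$.* Factor $I(G)$ over the blocks of $G$, that is, its maximal connected subgraphs without a cut vertex. Each block is Eulerian, so its integral is bounded. By Lemma 3 and the observation on cycles, $I(G)\to0$ unless the block of the first step is a simple cycle labeled entirely by $t$.

Suppose this cycle consists of the steps $1=i_1<\dots<i_j$, and put $i_{j+1}=r+1$. Its integral is

$$\kappa_j=\tfrac1n\operatorname{tr}T_t^j=\int\lambda^{j-2}\,d\rho[t].$$

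The steps strictly between $i_l$ and $i_{l+1}$ form a closed walk at a vertex of the cycle. These $j$ walks are vertex-disjoint and otherwise arbitrary. Multiplicativity gives

$$\varphi(f_1\cdots f_r)=\sum_{j\ge2}\ \sum_{\substack{1=i_1<\dots<i_j\le r\\ f_{i_1}=\dots=f_{i_j}=t}}\kappa_j\prod_{l=1}^j\varphi(f_{i_l+1}\cdots f_{i_{l+1}-1})+o(1).\tag{11}$$

This is the moment–cumulant recursion for a variable $t$ that is free from $s$ and has free cumulants $0,\kappa_2,\kappa_3,\dots$ [23]. Together with cyclic invariance and the moments of $s$, it determines all mixed moments by induction on $r$. The moments of $\mathbf K[t+s]$ thus converge to those of $F_\rho\boxplus\Lambda_\eta$. These satisfy Carleman's condition, by Minkowski's inequality and the bound following (6), because $F_\rho$ has compact support. □

### D. Proof of Theorem 1

Put $f=k/\sqrt n$. Choose $\epsilon_n\to0$ so slowly that $\eta_n([0,\epsilon_n])\to\eta(\{0\})$, and let $f'=f1_{\{|f|\le\epsilon_n\}}$.

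*Step 1: inequality (7).* Let $\Pi$ be the orthogonal projection onto the span of the $R_\alpha$ for a set of indices with $\sum d_\alpha=O(n)$. We claim that

$$\|\Pi(f-f')\|_2\to0.\tag{12}$$

For fixed $\epsilon>0$, put $E=\{|f|>\epsilon\}$ and $g=\Pi(f1_E)$. By Cauchy–Schwarz, $g$ satisfies the hypotheses of Lemma 1. Also $n\mathbb P(\zeta\in E)=O(1)$. Hence, by (9),

$$\|g\|_2^2=\langle g,f1_E\rangle\le\|g1_E\|_2\|f\|_2\to0.$$

Moreover $\limsup\|f-f'-f1_E\|_2^2\le\eta((0,\epsilon])$, which vanishes as $\epsilon\to0$. This proves (12).

Let $\phi$ be Lipschitz, zero on $[-\delta,\delta]$, and constant near each of $\pm\infty$. Then

$$|\lambda^2\phi(\lambda)-\mu^2\phi(\mu)|\le C(|\lambda|+|\mu|)\,|\lambda-\mu|.$$

The indices with $\max(|\lambda_\alpha(f)|,|\lambda_\alpha(f')|)>\delta$ have total dimension $O(n)$. Applying (12) to them and using Cauchy–Schwarz gives $\int\phi\,d\rho[f]-\int\phi\,d\rho[f']\to0$. So $\rho[f']$ converges to $\rho$ away from zero, while its total mass tends to $\eta(\{0\})$. Since $\rho$ and $\eta$ have equal mass,

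$$\rho[f']\to\omega\delta_0+\rho|_{[-\infty,\infty]\setminus\{0\}}.\tag{13}$$

In particular $\omega\ge0$.

*Step 2: truncation.* Fix $M>1$ such that $\pm M$ are not atoms of $\rho$ and $M^{\pm1}$ are not atoms of $\eta$. Write $f=t+s+r_1+r_2+r_3$, where

$$r_1=\sum_{|\lambda_\alpha(f')|>M}\frac{d_\alpha}n\lambda_\alpha(f')R_\alpha,\qquad t=f'-r_1,\qquad s=f1_{\{1/M<|f|\le M\}},$$

$$r_2=f1_{\{|f|>M\}},\qquad r_3=f1_{\{\epsilon_n<|f|\le1/M\}}.$$

The coefficients of $r_1$ have absolute sum at most $C/M$, so $r_1$ is flat by Lemma 1. Thus $t$ is tame and flat, and $s$ is sparse. By (13) and Lemma 4, the expected eigenvalue distribution of $\mathbf K[t+s]$ tends to

$$F_{\rho_0|_{[-M,M]}}\boxplus\Lambda_{\eta_0|_{[1/M,M]}}.$$

A Hermitian perturbation $\mathbf A$ changes the empirical Stieltjes transform at $z$ by at most

$$\min\Big\{\frac{\pi\operatorname{rank}\mathbf A}{n\operatorname{Im}z},\ \frac{\|\mathbf A\|_F}{\sqrt n\,(\operatorname{Im}z)^2}\Big\}.\tag{14}$$

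The three remainders are controlled as follows.

- $\mathbf K[r_1]+r_1(1)\mathbf I_n$ has rank at most $Cn/M^2$, and $|r_1(1)|\le C/M$.
- $\mathbf K[r_2]$ has on average at most $Cn/M^2$ nonzero entries, which bounds its expected rank.
- $n^{-1}\mathbb E\|\mathbf K[r_3]\|_F^2\le\|r_3\|_2^2\to\eta((0,1/M])$.

Letting $M\to\infty$ proves convergence of the expected eigenvalue distribution of $\mathbf K$.

Changing one observation alters $\mathbf K$ by a matrix of rank at most two. By (14) and McDiarmid's inequality, a deviation $\delta$ of the Stieltjes transform from its mean has probability at most $4e^{-c(z)n\delta^2}$. The Borel–Cantelli lemma, applied on a countable dense set of $z$, gives almost sure convergence.

*Step 3: support.* Suppose $\eta_0\ne0$, and let $\eta'\neq0$ be its restriction to a compact set. Keeping in (6) only the walks that return to the root at every second step gives $\int x^{2r}d\Lambda_{\eta'}\ge\mathbb ES^r$. Here $S$ is the sum of the squared points of a Poisson process of intensity $u^{-2}d\eta'(u)$. Since $S$ is unbounded, $\Lambda_{\eta'}$ has unbounded support.

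The matrix $\mathbf W_{\eta_0}$ is $\mathbf W_{\eta'}$ plus an independent centered matrix. Jensen's inequality for traces, applied to $(|x|-R)_+$ for each $R$, shows that $\Lambda_{\eta_0}$ also has unbounded support. Finally, let $X\sim\Lambda_{\eta_0}$ and $Y\sim F_{\rho_0}$ be free. Then $X$ is a conditional expectation of $X+Y$, so $X+Y$ is unbounded. □

### E. Proofs of Theorems 2 and 3

*Theorem 2, sufficiency.* Choose $\epsilon_n\to0$ with $D_n(\epsilon_n)\to\infty$. First let $\rho=\sum_{j\le J}v_j\delta_{\mu_j}$ with all $\mu_j\ne0$, and let $\eta$ have finite support.

Among the indices with $d_\alpha\le\epsilon_nn$, greedily select $J$ disjoint groups of total dimensions $(v_j/\mu_j^2+o(1))n$. In the complex case, keep $(a,b)$ and $(b,a)$ together. Define $t$ by $\lambda_\alpha(t)=\mu_j$ on the $j$-th group and zero elsewhere. Then $t$ is real valued, it is tame and flat by Lemma 1, and $\rho[t]\to\rho$.

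Since $\operatorname{Re}\zeta$ has no atoms, there is a function $s$ of $\operatorname{Re}z$ that takes each value $u>0$ with probability $\eta(\{u\})/(nu^2)$ and is zero otherwise. By Lemma 4, $k=\sqrt n(t+s)$ gives the limit $F_\rho\boxplus\Lambda_\eta$.

By the continuity properties in Section 2.2 and (6), every $F_\rho\boxplus\Lambda_\eta$ is a weak limit of these laws, with parameter measures of bounded mass. A diagonal choice of kernels therefore attains it under (As2). Almost sure convergence follows as in Step 2 above. Theorem 1 shows that no other law is attainable.

*Theorem 2, necessity.* Suppose $D_n(\epsilon)\le B$ along a subsequence, and put $d\rho^*=(B+1)\lambda^2 1_{[1,2]}\,d\lambda$. Suppose that the compactly supported law $F_{\rho^*}$ is attained. Along a further subsequence, Theorem 1 gives $\eta_0=0$ and $\rho_0=\rho^*$. Thus $\sum_\alpha(d_\alpha/n)\delta_{\lambda_\alpha}$ converges on $[1/2,3]$ to an atomless measure of mass $B+1$. Eventually, then, no index with $d_\alpha>\epsilon n$ has $\lambda_\alpha\in[1/2,3]$. The other indices supply mass at most $B$, a contradiction. □

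*Theorem 3(a) and (b).* Formula (2) gives

$$\Big(1+\frac\ell q\Big)^q\le d_\ell\le2e^q\Big(1+\frac\ell q\Big)^q,\qquad\frac{d_{\ell+1}}{d_\ell}\ge1+\frac q{\ell+1},$$

and the last ratio tends to one when $\ell/p\to\infty$. Let $\ell_\epsilon$ be the largest degree with $d_\ell\le\epsilon n$.

If $\log n=o(p)$, then $\ell_1=o(p)$, so $Q=\min_{\ell\le\ell_1+1}d_{\ell+1}/d_\ell\to\infty$. At most one degree has $d_\ell/n\in(Q^{-1/2},Q^{1/2})$. The degrees below this interval have total dimension $o(n)$, so they contribute $o(1)$ to $\rho_n$ on bounded sets. Those above it have $\lambda_\ell\to0$ uniformly. Hence $\rho_0$ is supported on zero and at most one other point, which proves (a).

If $\log n=O(p)$ along a subsequence, then $\ell_1=O(p)$ there. The dimensions up to $d_{\ell_1}$ grow at a fixed geometric rate, so $D_n(1)=O(1)$. If $\log n/p\to\infty$, then $\ell_\epsilon/p\to\infty$ and $d_{\ell_\epsilon-j}\sim\epsilon n$ for every fixed $j$, so $D_n(\epsilon)\to\infty$. Theorem 2 gives (b).

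*Theorem 3(c).* Fix $\epsilon>0$ and put $N=\epsilon n$. We use (3) and $\binom{a+q}a=\prod_{i\le a}(1+q/i)$. On the level $a+b=4j$, for $j\le a<2j$,

$$1\le\frac{d_{a+1,b-1}}{d_{a,b}}=\frac{1+q/(a+1)}{1+q/b}\le3.$$

Every $j$ with $d_{j,3j}\le N<d_{2j,2j}$ therefore supplies a dimension in $(N/3,N]$. It suffices to show that the number of such $j$ diverges. We have

$$\frac{d_{2j,2j}}{d_{j,3j}}=\prod_{i=1}^j\frac{1+q/(j+i)}{1+q/(2j+i)}\ge\Big(1+\frac q{2(3j+q)}\Big)^j\ge e^{\min(j,q)/16},$$

and $1\le d_{2j+2,2j+2}/d_{2j,2j}\le p^5$. Let $j_0$ be the least $j$ with $d_{2j,2j}>N$. Then $j_0\ge\log N/(5\log p)$, so $\min(j_0,q)/\log p\to\infty$. For each fixed $i\ge0$ and $j=j_0+i$, eventually

$$d_{j,3j}\le N\,p^{5(i+1)}e^{-\min(j_0,q)/16}\le N.$$

This proves (c).

*Theorem 3(d).* The same product formula gives

$$d_{a,b}\ge\binom{a+b+q}{a+b}\ge\Big(1+\frac qL\Big)^L\qquad\text{whenever }a+b\ge L.\tag{15}$$

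Put $T=(\theta+1)\log^2p$ and $L=\lceil3(\theta+1)\log p\rceil$. For large $p$, (15) shows that at most $L^2$ indices have $d_{a,b}\le e^{2T}$. Each contributes at most one to

$$\int_T^{2T}e^{-y}\sum_{d_{a,b}\le e^y}d_{a,b}\ dy.$$

The integrand is therefore at most $L^2/T=O(1)$ at some $y\in[T,2T]$. Take $n=\lfloor e^y\rfloor$, along a sequence of $p$ on which $n$ increases. Then $D_n(1)=O(1)$, so the regime is not complete. □

### F. Proof of Proposition 1

Let $L\ge1$ bound the degree, with $L=o(\sqrt p)$, and write $|P|_r=(\mathbb E|P(\zeta)|^r)^{1/r}$. Hypercontractivity on the sphere [24] gives $|P|_r\le(r-1)^{L/2}|P|_2$ for $r\ge2$ and polynomials $P$ of degree at most $L$. By Hölder's inequality,

$$|zP|_2\le|z|_{2L+2}\,|P|_{2+2/L}\le C\sqrt{L/p}\,|P|_2.$$

Let $\mathcal E$ be the radial operator $r\partial_r$, which preserves this space of polynomials. We have $|\mathcal EP|\le|z||\nabla P|$, and the squared spherical gradient of $P$ is $|\nabla P|^2-|\mathcal EP|^2$. The eigenvalues of the spherical Laplacian on this space have modulus at most $L(L+2p)$. Hence

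$$|\mathcal EP|_2^2\le\frac{CL}p\Big(L(L+2p)|P|_2^2+|\mathcal EP|_2^2\Big),$$

so $\|\mathcal E\|\le CL$.

Put $\mathbf x_i=\mathbf g_i/\|\mathbf g_i\|$. Then $\mathbf g_1^H\mathbf g_2/p=\tau\zeta$, where $\tau=\|\mathbf g_1\|\|\mathbf g_2\|/p$ is independent of $\zeta$. The moments of the Gamma law give $\mathbb E\tau^y\to1$ whenever $|y|=o(\sqrt p)$. Since $k(\tau\,\cdot)=e^{(\log\tau)\mathcal E}k$,

$$\mathbb E|k(\tau\zeta)-k(\zeta)|^2\le|k|_2^2\ \mathbb E\big(e^{CL|\log\tau|}-1\big)^2\to0.$$

By (14) and the concentration argument of Section D, the two models have the same almost sure limit.

Finally, the kernels constructed for $F_\rho$ in Section E use only indices with $d_{a,b}\le n$. If $\log n\le\sqrt p$, then (15) bounds their degree by $\lceil3\log n/\log p\rceil=o(\sqrt p)$. Together with Theorem 3(c), this proves the last assertion. □
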